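# ON THE NUMBER OF BASIS CHANGES IN REDUCED GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reduced gradient method must keep a nonsingular $m\times m$ submatrix of a varying $m\times n$ Jacobian of rank $m$. This paper determines how many column exchanges are needed to keep such a basis well conditioned, in terms of the principal angles through which the row space turns.

When the iterates may depend on the bases, we give a deterministic rule that keeps all tableau entries at most 2 in modulus. Apart from an additive term $n/2$, it makes $O(\sqrt{m(n-m)}\,\log n)$ exchanges per radian of the largest angle. This is optimal up to the logarithm. For $n\ge 3m$, the usual maximal volume update can be worse by a factor of order $\sqrt m/\log n$.

When the matrices do not depend on the bases, a randomized rule keeps the Frobenius norm of the tableau below $2\sqrt{m(n-m)}$, with an expected number of exchanges at most six times the sum of all the angles. This bound is independent of the dimensions and optimal up to a constant, but we have no polynomial time implementation of the rule. It implies that $30md$ exchanges suffice along any one-parameter polynomial family of degree $d$. A second, explicit randomized rule is optimal up to a constant for the Euclidean norm of the angles, and bounds the tableau in mean square.

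## 1. Introduction

Reduced gradient methods use a set of $m$ basic variables both to compute a direction and to restore feasibility. Under nonlinear constraints a good basis may become singular as the iterates move. Each change of basis alters the coordinates of the reduced problem, so one wants bases that are well conditioned and seldom change. Mukai and Polak [12] take the $m$ largest variables as basic, and resort to gradient projection when the corresponding determinant is small. Their method leads to the question studied here: how often must the basis change if it is to remain usable at every point?

The choice of a basis for a single matrix has been studied at length. Put
$$r=\min\{m,n-m\},\qquad \kappa=\sqrt{m(n-m)}.$$
Pivoting on tableau entries of modulus greater than 2 produces a basis of nearly locally maximal volume, whose tableau has norm at most $2\kappa$ [7], [9]. Updates of this kind are also used to follow a varying matrix [14]. Volume sampling gives the bound $\kappa$ in root mean square [1], [4]. A better bound on the spectral norm is conjectured in [6]; see [15] for a recently settled case. Obstructions to a continuous choice of null space basis are discussed in [3]. We know of no earlier determination of the number of exchanges that a varying matrix requires.

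Let $\ell_p$ be the distance travelled by the row space, each step being measured by the $p$-norm of its principal angles. Our bounds on the number of exchanges are as follows. A sequence is *adaptive* if it may depend on the earlier bases, and *prescribed* otherwise.

| Sequence | Rule | Upper bound | Lower bound for all rules |
|---|---|---|---|
| adaptive | deterministic, polynomial work per step | $n/2+12\kappa(1+\ln r)\ell_\infty$ | $0.45\,\kappa\,\ell_\infty$ |
| prescribed | randomized, not known to be efficient | $6\ell_1$ in expectation | $(2/\pi)\,\ell_1$ |
| prescribed | randomized, explicit | $\sqrt r\,\ell_2$ in expectation | $(2/\pi)\sqrt r\,\ell_2$ |

The first two rules keep the Frobenius norm of every tableau at most $2\kappa$. The third keeps its mean square at most $\kappa^2$.

Section 2 contains the lower bounds, Sections 3 and 4 the rules, and Section 5 the applications. We leave open whether the logarithm in the first line is necessary, and whether the second line can be attained in polynomial time. Our results concern the selection of bases only, and make no assertion about the convergence of the iterates.

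## 2. A Model for Basis Selection

Let $1\le m<n$. We denote the singular values of a matrix by $s_1\ge s_2\ge\cdots$, and its spectral, Frobenius and trace norms by $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For real $a$ we put $a^\pm=\max\{\pm a,0\}$.

Let $A$ be a real $m\times n$ matrix of rank $m$, with row space $H$. An $m$-subset $B$ of $\{1,\dots,n\}$, with complement $\bar B$, is a *basis* if the column submatrix $A_B$ is nonsingular. Its *tableau* is $M=A_B^{-1}A_{\bar B}$. Both notions depend only on $H$.

A *frame* of $H$ is an $m\times n$ matrix $U$ whose rows are an orthonormal basis of $H$. Since $U_B^{-1}U=[I,M]$ up to the order of the columns,
$$U_B^{-1}U_B^{-T}=I+MM^T. \tag{1}$$
By Cramer's rule, if $J\subset B$ and $J'\subset\bar B$ have equal size, then
$$|\det M_{JJ'}|=|\det U_{(B\setminus J)\cup J'}|\,/\,|\det U_B|. \tag{2}$$
By the Cauchy–Binet formula, $\mu_H(B)=(\det U_B)^2$ is a probability distribution on the $m$-subsets, called the *volume distribution*.

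Let $\theta=(\theta_1,\dots,\theta_m)$, with $\pi/2\ge\theta_1\ge\dots\ge\theta_m\ge0$, be the principal angles between $H$ and another $m$-dimensional subspace $H'$. At most $r$ of them are nonzero. Put $\Theta=\operatorname{diag}\theta$. A singular value decomposition gives frames
$$U(t)=\cos(t\Theta)\,U+\sin(t\Theta)\,V,\qquad 0\le t\le1, \tag{3}$$
leading from $H$ to $H'$. Here $UV^T=0$, the rows of $V$ with $\theta_j>0$ are orthonormal, and its other rows are zero.

If $P,P'$ are the orthogonal projections on $H,H'$, and $A'$ is an $m\times n$ matrix with row space $H'$, then
$$\|P-P'\|_*=2\sum_j\sin\theta_j,\qquad \theta_1\le\frac\pi2\,\frac{\|A-A'\|}{s_m(A)}. \tag{4}$$
The equality is standard. The inequality holds because a unit vector $A^Tw\in H$ has $\|w\|\le1/s_m(A)$, and so lies within $\|A-A'\|/s_m(A)$ of $H'$.

We also have $\mu_{H^\perp}(\bar B)=\mu_H(B)$, and passing to orthogonal complements preserves the nonzero principal angles. We refer to this as *duality*.

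**Problem 1:** Subspaces $H_0,\dots,H_K$ of dimension $m$ are presented one at a time. After seeing $H_k$, choose a basis $B_k$ of $H_k$, so as to keep its tableau $M_k$ small and to minimize
$$N=\sum_{k=1}^K|B_k\setminus B_{k-1}|.\qquad\square$$

Let $\theta^k$ be the vector of principal angles between $H_{k-1}$ and $H_k$, and put $\ell_p=\sum_k\|\theta^k\|_p$. By the *single pivot rule* we mean the usual update: retain the previous basis if it is still nonsingular, and pivot on entries of modulus greater than 2 until none is left.

**Proposition 1:** Let $K\ge1$ be arbitrary.

(i) There is a prescribed sequence on which every choice of bases has $N=rK=\frac2\pi\ell_1=\frac2\pi\sqrt r\,\ell_2$.

(ii) For every rule there is an adaptive sequence with $N=rK\ge0.45\,\kappa\,\ell_\infty$, and one with $N=K\ge\frac2\pi\sqrt{n-r}\,\ell_1$.

(iii) If $n\ge3m$, there is a prescribed sequence on which the single pivot rule has $N=mK\ge\frac1{17}\sqrt m\,\kappa\,(\ell_\infty-\frac\pi2)$.

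**Proof:** By duality we may assume $r=m$.

(i) Alternate between two coordinate subspaces with disjoint supports.

(ii) Take $m$ disjoint blocks of $q=\lfloor n/m\rfloor\ge2$ indices. Let row $i$ of the matrix be the indicator of block $i$ with one index omitted. A basis contains exactly one index from each block, different from the omitted one. In the next matrix, omit instead the indices of the current basis. This forces $m$ exchanges.

Each principal angle $\alpha$ of such a step satisfies
$$\frac1{q-1}=1-\cos\alpha\ge\Big(\frac{2\alpha}\pi\Big)^2.$$
Since $q-1\ge(n-m)/(2m)$, we get
$$N\ge\frac2\pi\,m\sqrt{q-1}\;\ell_\infty\ge\frac{\sqrt2}\pi\,\kappa\,\ell_\infty .$$
For the second sequence, use one block of $n-m+1$ indices, and let the other $m-1$ rows be the remaining coordinate vectors.

(iii) Let $q=n-2m\ge m$. Let $Z$ be the $m\times q$ matrix with entries $\cos\big(\pi(i-1)(2j-1)/(2q)\big)$. Its rows are orthogonal, with squared norms at least $q/2$. Start with $[I,0,0]$, and then present
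$$A(a)=[\,I,\ aI,\ Z/2\,],\qquad a=3,\ \tfrac13,\ 3,\ \tfrac13,\dots$$
For any basis within the first two blocks, the tableau entries in the third block have modulus at most $3/2$. The rule therefore never uses that block. At every step it moves all $m$ basic indices from one of the first two blocks to the other.

Since $s_m(A(a))\ge\sqrt{q/8}$, (4) gives $\theta_1^k\le12/\sqrt q$ for $k\ge2$. The assertion follows from $q\ge(n-m)/2$. $\square$

## 3. A Deterministic Exchange Rule

In Proposition 1(iii) the tableau has small entries but many large singular values. We exclude this by testing minors of every order.

Let $a_j(M)$ denote the mean of the squares of the $j\times j$ minors of $M$. The sum of these squares is the $j$-th elementary symmetric function of the $s_i(M)^2$, so it can be read from the characteristic polynomial of $MM^T$.

If $M$ has more than $j$ rows, then $a_j(M)$ is the average of $a_j$ over the matrices obtained by deleting one row. The same holds for columns. By always making a deletion that does not decrease $a_j$, we reach a minor whose square is at least $a_j(M)$, after computing at most $n^2$ characteristic polynomials. We call this *greedy deletion*. It is an instance of the method of conditional expectations; compare [4].

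**Exchange Subalgorithm**

*Data:* A frame $U$ and a basis $B$.

*Step 1:* Compute the tableau $M$. If an entry has modulus greater than 2, pivot on it and repeat step 1.

*Step 2:* If $a_j(M)\le4^j$ for $j=1,\dots,r$, stop.

*Step 3:* Choose $j$ with $a_j(M)>4^j$. By greedy deletion find $J,J'$ of size $j$ with $|\det M_{JJ'}|>2^j$. Replace $B$ by $(B\setminus J)\cup J'$ and go to step 1. $\square$

Define
$$\Phi(U,B)=-\log_2|\det U_B|\ge0 .$$
By (2), an exchange of $j$ indices lowers $\Phi$ by more than $j$, so the subalgorithm terminates. We call a basis *settled* if the subalgorithm stops at it.

**Lemma 1:** A settled basis satisfies $\Phi\le n$ and $s_j(M)\le2e\kappa/j$ for $j=1,\dots,r$.

**Proof:** We have
$$s_j^{2j}\le s_1^2\cdots s_j^2\le\binom mj\binom{n-m}j a_j(M)\le\Big(\frac{2e\kappa}j\Big)^{2j}.$$
Next, $\det(I+MM^T)$ is the sum of the squares of all minors of $M$, including the empty one. Thus (1) gives $4^\Phi\le4^r\binom nm\le4^n$. $\square$

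**Lemma 2:** Let $B$ be settled for $H$, and let the principal angles between $H$ and $H'$ satisfy $\theta_1\le1/(12\kappa)$. Then $B$ is a basis of $H'$, and the passage from $H$ to $H'$ increases $\Phi$ by at most $12\kappa\sum_{j\le r}\theta_j/j$.

**Proof:** In (3), put $X=V_BU_B^{-1}$ and $Y=(\tan\Theta)X$. Then
$$U(1)_B=(\cos\Theta)(I+Y)\,U_B. \tag{5}$$
From $U^TU+V^TV\preceq I$ we obtain $X^TX\preceq U_B^{-T}U_B^{-1}-I$. By (1), this gives $s_j(X)\le s_j(M)$.

Since $\tan\theta_j\le1.01\,\theta_j$, Lemma 1 gives $\|Y\|\le1/2$. The singular value inequality for products [8, Sec. 3.3] gives
$$\|Y\|_*\le\sum_j s_j(X)\tan\theta_j\le5.5\,\kappa\sum_{j\le r}\theta_j/j .$$
The moduli of the eigenvalues of $Y$ are at most $1/2$, and their sum is at most $\|Y\|_*$. As $-\log_2(1-x)\le2x$ on $[0,1/2]$, we get
$$-\log_2|\det(I+Y)|\le2\|Y\|_*.$$
Finally, $-\log_2\cos\theta_j\le\theta_j\le\kappa\theta_j/j$ for $j\le r$, because $r\le\kappa$. The result now follows from (5). $\square$

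**Rule A**

*Step 0:* Apply greedy deletion to the $m\times m$ minors of a frame of $H_0$, obtaining $B$ with $\mu_{H_0}(B)\ge\binom nm^{-1}$. Apply the Exchange Subalgorithm and call the result $B_0$. Set $k=1$.

*Step 1:* Construct the path (3) from $H_{k-1}$ to $H_k$. Set $q=\lceil12\kappa\theta_1^k\rceil$ and $B=B_{k-1}$.

*Step 2:* For $i=1,\dots,q$, update $B$ by the Exchange Subalgorithm with the frame $U(i/q)$.

*Step 3:* Set $B_k=B$, $k=k+1$, and go to step 1. $\square$

**Theorem 1:** On every sequence, adaptive or not, Rule A produces bases whose tableaux have entries of modulus at most 2 and satisfy $s_j(M_k)\le2e\kappa/j$. Moreover,
$$N\le\frac n2+12\kappa\sum_{k=1}^K\sum_{j=1}^r\frac{\theta_j^k}j\le\frac n2+12\kappa(1+\ln r)\,\ell_\infty . \tag{6}$$
Apart from the construction of the path (3), each iteration takes a number of operations polynomial in $n$.

**Proof:** Consecutive frames in step 2 have principal angles $\theta^k/q$. Lemma 2 therefore applies, and the subalgorithm always receives a basis.

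The function $\Phi$ starts at a value of at most $n/2$ and is never negative. It falls by at least one for each index exchanged, and its total increase is bounded by Lemma 2. This proves (6).

A single iteration starts with $\Phi\le n$ and has $\theta_1^k\le\pi/2$. It therefore makes $O(\kappa)$ calls to the subalgorithm and $O(n+\kappa\log n)$ exchanges. $\square$

## 4. Randomized Exchange Rules

A deterministic rule can be simulated in advance. Proposition 1(ii) therefore shows that it must make at least of order $\sqrt n\,\ell_1$ exchanges on some prescribed sequence. We now show that randomization removes the dependence on the dimensions.

For probability distributions $\mu,\mu'$ on the $m$-subsets, let $\mathcal W(\mu,\mu')$ be the minimum of $E|B\setminus B'|$ over all couplings of $B\sim\mu$ and $B'\sim\mu'$. By linear programming duality,
$$\mathcal W(\mu,\mu')=\max_f\sum_Bf(B)\big(\mu(B)-\mu'(B)\big), \tag{7}$$
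where $f$ ranges over the functions with $|f(B)-f(B')|\le|B\setminus B'|$.

We need the following result of Lyons [10, Theorem 6.2], whose proof extends an argument of Feder and Mihail [5]. We state it in its equivalent coupling form.

**Proposition 2:** If $R\subset H$ are subspaces of $\mathbb R^n$, there is a coupling of $S\sim\mu_R$ and $B\sim\mu_H$ in which $S\subset B$. $\square$

Lyons and Thom [11] used monotone couplings to prove a Hölder estimate for the transportation distance between determinantal measures in terms of the trace norm. We require a Lipschitz estimate.

**Lemma 3:** $\mathcal W(\mu_H,\mu_{H'})\le\sum_j\sin\theta_j$.

**Proof:** We can rotate the rows in (3) one at a time, so by the triangle inequality it suffices to treat a single angle $\alpha$. Let $\mu_t$ be the volume distribution of
$$R\oplus\operatorname{span}(u\cos t+v\sin t),$$
where $\dim R=m-1$ and $u,v$ are orthonormal vectors in $R^\perp$.

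For any $s$ and $t$, Proposition 2 lets us couple samples of $\mu_s$ and $\mu_t$ so that both contain the same sample of $\mu_R$. Hence $\mathcal W(\mu_s,\mu_t)\le1$.

Each $\mu_t(B)$ is the square of a linear form in $(\cos t,\sin t)$, and so is a linear combination of $1$, $\cos2t$ and $\sin2t$. Checking these three functions gives
$$\mu_\alpha-\mu_0=\sin\alpha\,\big(\mu_{\alpha/2+\pi/4}-\mu_{\alpha/2-\pi/4}\big).$$
By (7), $\mathcal W(\mu_\alpha,\mu_0)\le\sin\alpha$. $\square$

The volume distribution may give positive mass to ill conditioned bases. We must remove this mass without losing the Lipschitz estimate.

Call two $m$-subsets *adjacent*, written $B\approx B'$, if they differ by one exchange. Each has $\kappa^2$ neighbors. For a function $\mu$ on the $m$-subsets put $\hat\mu(B)=\sum_{B'\approx B}\mu(B')$. By (2), every basis satisfies
$$\hat\mu_H(B)=\mu_H(B)\,\|M\|_F^2. \tag{8}$$

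**Lemma 4:** There is a map $\mu\mapsto\nu$ of probability distributions on the $m$-subsets such that

(i) $\nu(B)>0$ implies $\hat\mu(B)<4\kappa^2\mu(B)$;

(ii) $\mathcal W(\nu,\nu')\le\mathcal W(\mu,\mu')+5\,\|\sqrt\mu-\sqrt{\mu'}\|_2$.

**Proof:** First let $\mu$ be strictly positive, with total mass at most 1. Write $\|f\|_\mu^2=\sum_B\mu(B)f(B)^2$, and define
$$\gamma=\min\Big\{\frac\mu{\hat\mu},\frac1{4\kappa^2}\Big\},\qquad(Tf)(B')=\sum_{B\approx B'}\gamma(B)f(B).$$
The operator $T$ is nonnegative and $T1\le1/4$. Hence $(Tf)^2\le\frac14T(f^2)$. Also,
$$\sum\mu\,T(f^2)=\sum\gamma\hat\mu f^2\le\|f\|_\mu^2 .$$
Together these give
$$\|Tf\|_\mu\le\tfrac12\|f\|_\mu. \tag{9}$$

Let $h$ be the solution of $h=1+Th$, so that $1\le h\le4/3$. Send the mass
$$F(B,B')=\gamma(B)\,h(B)\,\mu(B')$$
from each $B$ to each of its neighbors $B'$. The inflow at a set is $\mu(h-1)$ and the outflow is $\gamma h\hat\mu$. Let $\nu$ be $\mu$ plus the inflow minus the outflow. Then $\nu$ has the same total mass as $\mu$, and $\nu=h(\mu-\gamma\hat\mu)$. Thus
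$$0\le\nu\le\frac43\Big(\mu-\frac{\hat\mu}{4\kappa^2}\Big)^+. \tag{10}$$

We next bound the variation of $F$. Given two strictly positive probability distributions, let $a$ move at constant velocity, in unit time, from the square root of the first to that of the second. Put $\delta=\|\dot a\|_2$. The weights $\mu=a^2$ remain positive, with total mass at most 1. All the quantities above are Lipschitz functions of time, and the following computations hold almost everywhere.

We have $\|\dot\mu/\mu\|_\mu=2\delta$. The function $\eta=\dot\gamma/\gamma$ vanishes outside the set where $\hat\mu>4\kappa^2\mu$. On that set it equals $\dot\mu/\mu-\dot{\hat\mu}/\hat\mu$. There, by the Cauchy–Schwarz inequality,
$$\mu(B)\Big(\frac{\dot{\hat\mu}(B)}{\hat\mu(B)}\Big)^2\le\frac{4\mu(B)}{\hat\mu(B)}\sum_{B'\approx B}\dot a(B')^2\le\frac1{\kappa^2}\sum_{B'\approx B}\dot a(B')^2 .$$
The right side sums over all $B$ to $\delta^2$. Consequently $\|\eta\|_\mu\le3\delta$.

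Put $w=\dot h+h\eta$, so that the derivative of $\gamma h$ is $\gamma w$. Differentiating $h=1+Th$ gives $\dot h=Tw$, that is, $w=Tw+h\eta$. By (9),
$$\|w\|_\mu\le2\|h\eta\|_\mu\le8\delta.$$
Using (9) again, together with $Th\le1/3$, we obtain
$$\sum_{B\approx B'}|\dot F(B,B')|\le\sum\mu\,T|w|+\sum|\dot\mu|\,Th\le4\delta+\tfrac23\delta,$$
where the sum on the left is over ordered pairs. On integrating,
$$\|F-F'\|_1\le5\,\|\sqrt\mu-\sqrt{\mu'}\|_2. \tag{11}$$

By (11), $F$ extends continuously to all probability distributions, and so does $\nu$. Relations (10) and (11) persist, and (10) gives (i). Finally,
$$\sum f\,(\nu-\mu)=\sum_{B\approx B'}F(B,B')\big(f(B')-f(B)\big),$$
so (ii) follows from (7) and (11). $\square$

Let $\nu_H$ be the image of $\mu_H$ under this map.

**Rule B**

*Step 0:* Draw $B_0$ from $\nu_{H_0}$. Set $k=1$.

*Step 1:* Take an optimal coupling of $\nu_{H_{k-1}}$ and $\nu_{H_k}$. Draw $B_k$ from its conditional distribution given $B_{k-1}$. Set $k=k+1$ and repeat step 1. $\square$

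**Theorem 2:** On every prescribed sequence, Rule B produces, with probability one, bases with $\|M_k\|_F<2\kappa$ for all $k$. Moreover,
$$EN\le\ell_1+5\ell_2\le6\ell_1 .$$

**Proof:** By induction, $B_k\sim\nu_{H_k}$. The first assertion follows from Lemma 4(i) and (8).

For frames $U,U'$ of $H,H'$, the Cauchy–Binet formula gives
$$\sum_B\sqrt{\mu_H(B)\mu_{H'}(B)}\ge|\det U'U^T|=\prod_j\cos\theta_j\ge1-\tfrac12\|\theta\|_2^2 .$$
Hence $\|\sqrt{\mu_H}-\sqrt{\mu_{H'}}\|_2\le\|\theta\|_2$. Now apply Lemmas 3 and 4(ii) to each step. $\square$

Rule B calls for the solution of a transportation problem of exponential size. We now give an explicit rule. Like the basis exchange chain for a fixed matrix [17], it replaces one index at a time. The idea of reading jump probabilities from the current of a moving vector of amplitudes goes back to Bell [2].

Assume $m=r$; otherwise apply the rule to the orthogonal complements. Let $u_1(t),\dots,u_n(t)$ be the columns of the frame (3). For an $(m-1)$-subset $S$, define $z_S(t)\in\mathbb R^m$ by $\langle z_S,y\rangle=\det[U(t)_S,\,y]$, and put
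$$\varphi(S,j)=2\int_0^1\langle z_S,u_j\rangle\langle z_S,\dot u_j\rangle\,dt .$$
Note that $\varphi(S,j)=0$ for $j\in S$.

**Lemma 5:**

(i) $\sum_j\varphi(S,j)=0$ for every $S$.

(ii) $\sum_{j\in B}\varphi(B\setminus\{j\},j)=\mu_{H'}(B)-\mu_H(B)$ for every $B$.

(iii) $\sum_{S,j}\varphi(S,j)^-\le\sqrt m\,\|\theta\|_2$.

**Proof:** Part (i) follows from $U(t)\dot U(t)^T=0$. Part (ii) follows by differentiating $(\det U(t)_B)^2$ column by column.

For (iii), the Cauchy–Binet formula gives
$$\sum_S\langle z_S,y\rangle^2=\det(I+yy^T)-1=\|y\|^2 .$$
By the Cauchy–Schwarz inequality,
$$\sum_{S,j}|\varphi(S,j)|\le2\int_0^1\|U(t)\|_F\,\|\dot U(t)\|_F\,dt=2\sqrt m\,\|\theta\|_2 .$$
By (i), the negative parts account for half of the sum on the left. $\square$

**Rule C**

*Step 0:* Draw $B_0$ from $\mu_{H_0}$ (see [4]). Set $k=1$.

*Step 1:* Set $B=B_{k-1}$, and let $\varphi$ refer to the path from $H_{k-1}$ to $H_k$.

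*Step 2:* Compute $o(B)=\sum_{i\in B}\varphi(B\setminus\{i\},i)^-$. With probability $\mu_{H_k}(B)/(\mu_{H_k}(B)+o(B))$, set $B_k=B$, $k=k+1$, and go to step 1.

*Step 3:* Choose $i\in B$ with probability proportional to $\varphi(B\setminus\{i\},i)^-$, and put $S=B\setminus\{i\}$. Choose $j$ with probability proportional to $\varphi(S,j)^+$. Set $B=S\cup\{j\}$ and go to step 2. $\square$

One pass through steps 2 and 3 requires one determinant and at most $n+1$ of the scalar integrals $\varphi(S,j)$.

**Theorem 3:** On every prescribed sequence, Rule C produces bases with $B_k\sim\mu_{H_k}$ and $E\|M_k\|_F^2\le\kappa^2$. The expected number of executions of step 3, and hence $EN$, is at most $\sqrt r\,\ell_2$.

**Proof:** Consider one iteration, from $\mu=\mu_{H_{k-1}}$ to $\mu'=\mu_{H_k}$, and suppose that $B_{k-1}\sim\mu$. Put $v=\mu'+o$. By Lemma 5(ii),
$$v(B)=\mu(B)+\sum_{j\in B}\varphi(B\setminus\{j\},j)^+. \tag{12}$$
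Thus only sets with $v>0$ are visited.Let $Q$ be the substochastic transition matrix of a pass through steps 2 and 3 that does not stop. By Lemma 5(i), the last sum in (12) equals $(vQ)(B)$. Hence $v=\mu+vQ$, and the vector $\sum_{i\ge0}\mu Q^i$ of expected numbers of visits is at most $v$.

The expected number of executions of step 3 is therefore at most $\sum_Bo(B)$, which is bounded by Lemma 5(iii). In particular, the iteration ends with probability one. It ends at $B$ with probability at most $\mu'(B)$. Since these probabilities sum to 1, equality holds for every $B$.

Finally, (8) gives $E\|M_k\|_F^2\le\sum_B\hat\mu_{H_k}(B)=\kappa^2$. $\square$

## 5. Application to Reduced Gradient Methods

We first show that along a polynomial family the length $\ell_1$ is bounded in terms of the degree. The bound is akin to Spijker's lemma on the arc length of a rational curve [16]. Its proof removes elementary factors in the manner of Potapov [13].

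**Lemma 6:** Let $A(z)$ be a complex polynomial $m\times n$ matrix whose $m\times m$ minors have degree at most $D$ and are not all zero. The orthogonal projection $P(t)$ on its row space extends smoothly to all real $t$, and
$$\int_{-\infty}^\infty\|\dot P(t)\|_*\,dt\le2\pi D .$$

**Proof:** Suppose $A$ loses rank at some $\zeta\in\mathbb C$. A constant invertible row operation makes one row vanish there, and we may divide that row by $z-\zeta$. This lowers the degree of the minors and preserves the row space at all other points. We may therefore assume full rank everywhere, in which case $P=A^*(AA^*)^{-1}A$ is smooth on the real line.

Let $D$ be the exact maximum degree of the minors, and use induction on $D$. If $D=0$, the row space is constant.

If $D\ge1$, the Cauchy–Binet formula shows that $\det\big(A(z)A(\bar z)^*\big)$ is a polynomial of degree $2D$ which is positive on the real line. Let $\zeta$ be one of its zeros. There is a row vector $u$ such that $v=uA(\zeta)$ has unit length and $A(\bar\zeta)v^*=0$. Define
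$$\beta(z)=\frac{z-\zeta}{z-\bar\zeta},\qquad b(z)=I+(\beta(z)-1)\,v^*v,\qquad A_1=Ab .$$
The matrix $A_1$ is polynomial, because $A(\bar\zeta)v^*=0$. Its minors have degree at most $D$, because $b$ is bounded at infinity. Also $uA_1(\zeta)=0$, so the reduction above lowers their degree to at most $D-1$. The induction hypothesis thus applies to its projection $P_1$.

For real $t$, the matrix $b(t)$ is unitary and $P=bP_1b^*$. Hence
$$\dot P=b\dot P_1b^*+\dot\beta\bar\beta\,(v^*vP-Pv^*v).$$
The commutator has trace norm $2\|Pv^*\|\,\|(I-P)v^*\|\le1$, and $\int|\dot\beta|\,dt=2\pi$. This completes the induction. $\square$

**Theorem 4:** Let $A(t)$ be a real $m\times n$ matrix of polynomials of degree at most $d$. Let $t_0<\dots<t_K$ be prescribed points at which it has rank $m$. Then Rule B produces bases of the $A(t_k)$ with $\|M_k\|_F<2\kappa$ and
$$EN\le30\,md,$$
whatever the coefficients, $n$ and $K$. For $m\le n/2$ and $d\ge1$, there are instances on which every choice of bases has $N\ge m(2d-1)$.

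**Proof:** By (4) and Lemma 6, $\sum_{k,j}\sin\theta_j^k\le\pi md$. Hence $\ell_1\le\pi^2md/2$, and Theorem 2 gives the upper bound.

For the lower bound, take $A(t)=[\,p(t)I,\ q(t)I,\ 0\,]$, where $p$ and $q$ have degree $d$ and real, strictly interlacing zeros. At these $2d$ zeros the basis is unique, and it alternates between two disjoint sets. $\square$

Now consider the problem treated in [12],
$$\min\{f(x)\mid g(x)=0,\ x\ge0\},\qquad g:\mathbb R^n\to\mathbb R^m .$$
Here the basic variables must also stay away from their bounds. We therefore select bases of the weighted Jacobian
$$C(x)=\frac{\partial g(x)}{\partial x}\operatorname{diag}\omega(x),\qquad\omega^i(x)=\min\{1,(x^i)^+\}.$$

**Assumption 1:** There are a set $X\subset\mathbb R^n$ and positive constants $\sigma,L,G$ such that, for all $x,y\in X$,
$$s_m(C(x))\ge\sigma,\qquad\|C(x)-C(y)\|\le L\|x-y\|,\qquad\Big\|\frac{\partial g(x)}{\partial x}\Big\|\le G.\qquad\square$$

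Suppose that $g$ is twice continuously differentiable, that the feasible set is compact, and that at each feasible point the Jacobian columns of the positive variables have rank $m$. Then Assumption 1 holds on a neighborhood of the feasible set. It thus allows for iterates at which the restoration has been truncated.

**Theorem 5:** Let Assumption 1 hold. Let $x_0,\dots,x_K\in X$ be any iterates, possibly depending on the earlier bases, and apply Rule A to the matrices $C(x_k)$. Then, for every $k$ and every $i\in B_k$,
$$\Big\|\Big(\frac{\partial g(x_k)}{\partial x_{B_k}}\Big)^{-1}\Big\|\le\frac{3\kappa}\sigma,\qquad x_k^i\ge\frac\sigma{3\kappa G}.$$
Furthermore,
$$N\le\frac n2+19\,\kappa\,(1+\ln r)\,\frac L\sigma\sum_{k=1}^K\|x_k-x_{k-1}\| .$$

**Proof:** Write $C=C(x_k)$ and $B=B_k$. From $C_B^{-1}C=[I,M]$ and $\|M\|\le2\kappa$, we get $\|C_B^{-1}\|\le3\kappa/\sigma$.

The inverse of the unweighted basis matrix is $\operatorname{diag}(\omega_B)\,C_B^{-1}$, which gives the first inequality. Column $i$ of $C_B$ has norm at least $\sigma/(3\kappa)$ and at most $G\omega^i$, which gives the second. The bound on $N$ follows from (4) and (6). $\square$

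Thus the basis matrix used for the reduced gradient and for restoration has a uniformly bounded inverse at all iterates. The bound on the number of exchanges depends on the distance travelled, and not on the number of iterations. Along a single line, with polynomial constraints, even the dependence on $L$ and $\sigma$ disappears.

**Corollary:** Let $g$ be polynomial of degree at most $d$. Let $x_0,\dots,x_K\ge0$ be prescribed points, in order along a line, at each of which the Jacobian columns of the positive variables have rank $m$. Apply Rule B to the matrices $\frac{\partial g(x_k)}{\partial x}\operatorname{diag}(x_k)$. Then all basic variables are positive, the tableaux of these matrices have Frobenius norm less than $2\kappa$, and $EN\le30\,md$.

**Proof:** Along the line, these matrices are polynomial of degree at most $d$, so Theorem 4 applies. A variable that vanishes has a zero column and cannot be basic. $\square$
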